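# Sample Complexity Bounds for Learning the Structure of Well-Specified Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples it takes to find a structure of nearly maximal expected log-likelihood, when the data come from a Bayesian network with at most $k$ parents per node. For variables with $m$ values and $k\ge2$, we show that $\widetilde O(m^k)$ samples suffice at any fixed accuracy and number of variables, although a conditional probability table has $m^{k+1}$ entries. The exponent is optimal: for every $\eta>0$, some fixed accuracy and number of variables require $m^{k-\eta}$ samples. For Lipschitz densities on the unit cube with bounded conditional densities and $k\ge3$, we attain the rate $N^{-1/(k+1)}$ up to logarithms. We also prove a lower bound of $N^{-1/k-\eta}$, with a dimension and a density bound that depend on $k$ and $\eta$.

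## 1. Introduction

Choosing the graph of a Bayesian network from data is a basic task in machine learning. The usual approach scores each graph by its likelihood, which is a signed sum of entropies. Generalization bounds then control the *regret*, that is, the expected log-likelihood lost by the chosen graph relative to the best one.

Such bounds were given for discrete variables by (Höffgen, 1993; Friedman & Yakhini, 1996). They were carried over to Lipschitz densities by (Honorio & Jaakkola, 2013), whose Theorem 14 states a regret of order $N^{-1/4}\log^{3/2}N$ from $N$ samples, for any number $k$ of parents.

These arguments estimate entropies of $k+1$ variables, and the cost of that step is now understood. For variables with $m$ values it takes order $m^{k+1}/\log m$ samples (Valiant & Valiant, 2011; Wu & Yang, 2016). For Lipschitz densities the rate is $N^{-1/(k+2)}$ up to logarithms (Han et al., 2020; Pichler et al., 2020).

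This leaves open the *well-specified* case, in which the data do come from a network with $k$ parents per node. Here a learner might recognize a correct graph without estimating its score. For trees, (Bhattacharyya et al., 2021) prove a bound cubic in $m$ and ask whether it can be improved. For poly-forests under strong faithfulness, (Gao et al., 2025) show that structure learning has the rate of conditional independence testing. The lower bounds of (Ghoshal & Honorio, 2017; Choo et al., 2023) concern the size of the graph and the accuracy, rather than the power of $m$. We know of no earlier result that determines this power for $k\ge2$.

We first settle the discrete problem, which is what remains of the continuous one after binning. For every $k\ge2$, the optimal exponent of $m$, in the worst case over fixed accuracies and numbers of variables, is exactly $k$ (Theorems 9 and 12). Without well-specification it is $k+1$ (Proposition 14). No faithfulness is assumed.

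We then turn to Lipschitz densities with bounded conditional densities and $k\ge3$. In any fixed dimension we attain $N^{-1/(k+1)}$ up to logarithms (Theorem 13). In a suitable fixed dimension, and with a suitable density bound, no learner does better than $N^{-1/k-\eta}$ (Theorem 10). Thus the rate $N^{-1/4}$ fails for $k\ge5$ even in the well-specified case. We do not close the gap between the two continuous exponents.

The lower bounds hide a comparison of two entropies inside a circuit that can be run in either direction. Only the direction that starts from the smaller entropy gives a correct graph. The construction borrows several tools:

- moment matching, as in (Valiant & Valiant, 2011; Wu & Yang, 2016);
- the pairing of a circuit with its inverse (Bennett, 1973);
- private circuits and masked tables (Ishai et al., 2003; Coron, 2014);
- secret sharing and garbled wires (Shamir, 1979; Yao, 1986).

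The upper bounds draw synthetic data from each candidate graph and test them against real data.

## 2. Preliminaries

This section fixes the model and gives a certificate of small regret. Logarithms are natural, and $\mathcal H$ denotes discrete or differential entropy.

A *structure* $\Pi$ is a directed acyclic graph on $V>k$ nodes with parent sets $\pi_v$. It is a *$k$-structure* if $|\pi_v|\le k$ for all $v$. Define

$$F_\Pi(P)=\sum_v\mathcal H(X_v\mid X_{\pi_v}),\qquad \mathcal R_\Pi(P)=\frac1V\Big(F_\Pi(P)-\min_{\Pi'}F_{\Pi'}(P)\Big),$$

where the minimum is over $k$-structures. The regret $\mathcal R_\Pi$ is the quantity $\mathcal L(\Pi^*)-\mathcal L(\Pi)$ of (Honorio & Jaakkola, 2013). A *learner* is a possibly randomized map from $N$ i.i.d. samples to a $k$-structure $\widehat\Pi$.

In any topological order, the chain rule gives

$$\Delta_\Pi(P):=F_\Pi(P)-\mathcal H(P)=\sum_v\mathcal I(X_v;X_{<v}\mid X_{\pi_v})\ge0.\tag{1}$$

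This gap vanishes when $P$ factorizes over $\Pi$, and adding edges cannot increase it. In the well-specified case, $\mathcal R_\Pi=\Delta_\Pi/V$.

**Definition 1.** *The class $\mathcal D(V,k,m)$ consists of the distributions on $[m]^V$ that factorize over some $k$-structure. The class $\mathcal C(V,k,K,B)$ consists of the densities on $[0,1]^V$ that satisfy $|p(x)-p(x')|\le K\|x-x'\|_1$ and factorize over some $k$-structure with all conditional densities at most $B$.*

*Table 1.* Bounds for these classes, without logarithms or constants. In the lower bounds, $V$, $B$ and the discrete accuracy depend on $k$ and $\eta$.

| Class | By entropy estimation | Our upper bound | Our lower bound |
|---|---|---|---|
| $\mathcal D$, $k\ge2$ (samples) | $m^{k+1}$ | $m^k$ | $m^{k-\eta}$ |
| $\mathcal C$, $k\ge3$ (regret) | $N^{-1/(k+2)}$ | $N^{-1/(k+1)}$ | $N^{-1/k-\eta}$ |

The certificate is a maximum entropy argument. Related comparisons of local entropies are used for testing networks in (Canonne & Yang, 2024; Canonne et al., 2026).

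**Proposition 2.** *Let $P,Q$ be distributions on $[m]^V$, and let $Q$ factorize over a $k$-structure $\Pi$. If their marginals on every $k+1$ variables are within total variation $t\le1/2$, then $\mathcal R_\Pi(P)\le4t\log(em^{k+1}/t)$.*

*Proof.* By Fano's inequality, applied to an optimal coupling, the entropies of any set of at most $k+1$ variables differ by at most $t\log(em^{k+1}/t)$. For any $k$-structure $\Pi'$, eq. (1) gives $F_\Pi(Q)=\mathcal H(Q)\le F_{\Pi'}(Q)$. Each $F$ is a signed sum of $2V$ such entropies. Replacing $Q$ by $P$ in both proves the claim. □

## 3. Lower bounds

We build two networks of constant size, and then embed them in large alphabets and in the unit cube.

### 3.1. Two Networks That Look Alike

Fix an integer $r\ge2$. We start with two distributions that $r$ samples cannot tell apart after an unknown translation.

**Proposition 3.** *There are a finite abelian group $\Sigma$ and positive rational distributions $\mu,\nu$ on it such that $\gamma:=\mathcal H(\nu)-\mathcal H(\mu)>0$ and the following holds. For $\kappa$ uniform on $\Sigma$, the law of $(x^1+\kappa,\dots,x^r+\kappa)$ is the same whether the $x^i$ are i.i.d. from $\mu$ or from $\nu$.*

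*Proof.* Let $\Sigma$ be the even-weight vectors of $\mathbb F_2^{r+1}$, and let $g(x)$ be one plus the Hamming weight of $x$. Take the distributions on $\Sigma$ proportional to $g(x)$ and to $g(x+e_1)$.

A real polynomial of degree at most $r$ in $r+1$ bits has equal sums over the even and the odd vectors. Applied to $g$, this shows that the normalizing constants agree. Applied to $\kappa\mapsto\prod_{i\le r}g(a^i+\kappa)$, it shows that every outcome $(a^1,\dots,a^r)$ has the same probability in both cases.

Let $\phi(t)=t\log t$. The entropies differ by a nonzero multiple of $\sum_j(-1)^j\binom{r+1}{j}\phi(1+j)$. This sum equals $\pm\phi^{(r+1)}(\xi)\ne0$ for some $\xi\ge1$. Let $\mu$ be the distribution of smaller entropy. □

We next repair exponentially small errors in low-order marginals, in the spirit of (Alon et al., 2003).

**Proposition 4.** *Fix $c>0$ and a positive rational distribution $\sigma$ on $\Sigma$, and let $L$ be large. Let $E\subset\Sigma^L$ satisfy $\sigma^L(E^c)\le e^{-cL}$, and let $\tau$ be a nonnegative rational measure of mass at most $e^{-cL}$. There is a rational-valued $g$ with $\|g\|_\infty\le e^{-cL/2}$ such that $(1+g)1_E\,\sigma^L+\tau$ and $\sigma^L$ have the same marginals on every $r$ coordinates.*

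*Proof.* Consider the span of the functions that depend on at most $r$ coordinates. It has an orthonormal product basis $(\phi_a)$ in $L^2(\sigma^L)$, with $O(L^r)$ elements bounded independently of $L$. For $g=\sum_bg_b\phi_b$, the requirement is

$$\sum_bg_b\int_E\phi_a\phi_b\,d\sigma^L=\int_{E^c}\phi_a\,d\sigma^L-\int\phi_a\,d\tau\qquad\text{for all }a.$$

The matrix differs entrywise from the identity by $O(e^{-cL})$, and the right side is $O(e^{-cL})$. Hence there is a unique solution, and $\|g\|_\infty\le L^{O(1)}e^{-cL}$. In a rational basis of the same space the system has rational coefficients, so $g$ is rational-valued. □

A doubly stochastic map cannot decrease any Rényi entropy. The following lemma shows that an increase of Shannon entropy is enough, if the output only has to be correct on every $r$ coordinates. A related effect of correlations appears in (Müller & Pastena, 2016).

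**Lemma 5.** *For all large $L$ there is a rational doubly stochastic matrix $M$ on $\Sigma^L$ with the following property. If $x\sim\mu^L$ and $y\sim M(x,\cdot)$, then $(x_I,y_{I'})\sim\mu^I\otimes\nu^{I'}$ whenever $|I|,|I'|\le r$.*

*Proof.* Let $u$ be uniform on $\Sigma^L$, and set

$$E=\{x:\mu^L(x)\ge e^{-L(\mathcal H(\mu)+\gamma/3)}\},\qquad E'=\{y:\nu^L(y)\le e^{-L(\mathcal H(\nu)-\gamma/3)}\}.$$

By Hoeffding's inequality, $\mu^L(E^c)$ and $\nu^L(E'^c)$ are exponentially small.

Apply Proposition 4 to $\mu$, $E$ and $\tau=0$, and let $t=(1+g)1_E/(1+\|g\|_\infty)$. Then $0\le t\le1$, and $\mathbb E[t(x)\mid x_I]=1-\epsilon$ for an exponentially small constant $\epsilon$. Moreover,

$$\lambda:=\sum_xt(x)u(x)\le e^{L(\mathcal H(\mu)+\gamma/3)}|\Sigma|^{-L}$$

is exponentially small. Put $\epsilon'=\epsilon/(1-\lambda)$.

Apply Proposition 4 to $\nu$, $E'$ and $\tau=\epsilon'u$. This gives a distribution $q\le2\cdot1_{E'}\nu^L$ such that $(1-\epsilon')q+\epsilon'u$ has the $r$-wise marginals of $\nu^L$. Since $\lambda q\le2e^{-L\gamma/3}u\le u$, the vector $q'=(u-\lambda q)/(1-\lambda)$ is a distribution. Define

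$$M(x,y)=t(x)q(y)+(1-t(x))q'(y).$$

This stochastic matrix maps $u$ to $\lambda q+(1-\lambda)q'=u$, so it is doubly stochastic. Given $x_I$, the law of $y$ is $(1-\epsilon)q+\epsilon q'=(1-\epsilon')q+\epsilon'u$. □

A *program* is a family $(\Phi_\omega)_{\omega\in\mathbb Z_J}$ of permutations of $\Sigma^L$. By the integer form of Birkhoff's theorem, a doubly stochastic matrix $M$ with common denominator $J$ is *realized* by some program, meaning that $JM(x,y)=|\{\omega:\Phi_\omega(x)=y\}|$.

**The circuit.** Let $n=r+1$ and $Z=\Sigma^L\times\Sigma^L\times\mathbb Z_J$. A *table* is a map $T:Z\times\{1,2\}\times\Sigma^L\to\Sigma^L$. Tables are added pointwise and are shifted by $(z\cdot T)(z',\cdot,\cdot)=T(z'+z,\cdot,\cdot)$. A program is encoded by the table

$$f((\alpha,\beta,\omega),1,u)=\Phi_\omega(u-\alpha)+\beta,\qquad f((\alpha,\beta,\omega),2,u)=\Phi_\omega^{-1}(u-\beta)+\alpha.$$

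The circuit has the following variables, which we call *wires*.

1. *Seeds.* These are $z_i=(\alpha_i,0,\omega_i)$ for $1\le i\le n$, $z_i=(0,\beta_i,0)$ for $n<i\le2n$, and tables $\rho_{i,j}$ for $0\le i\le2n$ and $1\le j\le n$. Write $(\alpha,\beta,\omega)=\sum_iz_i$ and $\rho_{i,n+1}=\rho_{i,1}$.

2. *Table shares.* These are $T_{0,j}=\rho_{0,j}-\rho_{0,j+1}+1[j=1]f$ and, for $1\le i\le2n$,
$$T'_{i,j}=z_i\cdot T_{i-1,j},\qquad T''_{i,j}=\rho_{i,j}-\rho_{i,j+1},\qquad T_{i,j}=T'_{i,j}+T''_{i,j}.$$

3. *Chains.* Given $x\in\Sigma^L$ and $y=\Phi_\omega(x)$, for each $l\le L$ these are
$$a_{l,i}=(x+\alpha_1+\dots+\alpha_i)_l\quad(0\le i\le n),$$
$$b_{l,i}=(y+\beta_{n+1}+\dots+\beta_i)_l\quad(n\le i\le2n).$$
They end in the coordinates of $\bar x=x+\alpha$ and $\bar y=y+\beta$.

4. *Forward readout.* These are the prefixes $(\bar x_1,\dots,\bar x_l)$, the entries $T_{2n,j}(0,1,\bar x)$, and the partial sums of these entries over $j$.

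5. *Backward readout.* These are the prefixes of $\bar y$, the entries $T_{2n,j}(0,2,\bar y)$, and their partial sums.

Each wire takes values in a finite abelian group. We embed all of these in one finite abelian group $\Gamma$, and write $w\in\Gamma^W$ for the vector of wires.

We have $\sum_jT_{2n,j}=(\alpha,\beta,\omega)\cdot f$. So the forward entries sum to $\bar y$ and the backward entries sum to $\bar x$. There are therefore two ways to compute all wires with at most two inputs per step.

- The structure $\Pi_0$ has the seeds and the $x_l$ as roots. It computes the table shares, the $a$-chains and the forward readout, which gives $\bar y$. It then runs the $b$-chains in reverse and computes the backward readout.
- The structure $\Pi_1$ has the seeds and the $y_l$ as roots, and exchanges the roles of the two sides.

Any program and any joint law of $(x,\omega)$ define a law $P$ of $w$, by drawing the seeds uniformly subject to $\sum_i\omega_i=\omega$. Let $H_0$ be the logarithm of the number of values of the seeds. Since $w$ is in bijection with $x$ and the seeds,

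$$\mathcal H(P)=H_0+\mathcal H(x,\omega)-\log J.\tag{2}$$

We say that $P$ has *type* $(\sigma,\sigma')$ if $(x_I,y_{I'})\sim\sigma^I\otimes\sigma'^{I'}$ whenever $|I|,|I'|\le r$. Up to a translation, $r$ wires reveal only the type.

**Lemma 6.** *Every set $S$ of at most $r$ wires splits into two parts such that, under every law $P$ as above,*

$$w_S=\big(\Psi'(U')+\Lambda'x+c,\ \ \Psi''(U'')+\Lambda''y\big).\tag{3}$$

*Here $U',U''$ are uniform and independent of each other and of $(x,y)$. Each component of $\Lambda'x$ or $\Lambda''y$ is zero or a single coordinate. The maps $\Psi',\Psi'',\Lambda',\Lambda''$ do not depend on $P$, and the constant $c$ depends only on $S$ and the program.*

*Proof.* Call $z_i,\rho_{i,\cdot},T'_{i,\cdot},T''_{i,\cdot}$ the wires of *round* $i$. Call $T_{\cdot,j},T'_{\cdot,j}$ the wires of *track* $j$. Since $n>r$, the set $S$ misses some round $i_1\in[1,n]$, some round $i_2\in[n+1,2n]$ and some track $j^*$.

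Change variables by subtracting $f$ from $\rho_{0,j}$ for $2\le j\le j^*$. The new seeds have the same law, and $f$ now appears in the formula for $T_{0,j^*}$ instead of $T_{0,1}$. This change accounts for the constant $c$.

Let $U'$ consist of the seeds with $i<i_1$. Let $U''$ consist of the seeds with $i>i_1$ and $i\ne i_2$, the vectors $\bar x,\bar y$, and the tables $T_{i_1,j},T_{i_2,j}$ for $j\ne j^*$.

Condition on $(x,\omega)$. The listed seeds are independent and uniform, because $\omega_{i_1}$ absorbs the constraint. Given them, $\bar x$ and $\bar y$ are independent and uniform because of $\alpha_{i_1}$ and $\beta_{i_2}$. Finally, any $n-1$ of the differences $\rho_{i,j}-\rho_{i,j+1}$ are independent and uniform. Applying this for $i=i_1$ and then $i=i_2$ shows that $(U',U'')$ is uniform given $(x,\omega)$.

The first part of $S$ consists of its seeds, table shares and wires $a_{l,i}$ with $i<i_1$. These have the form claimed in (3), since $S$ misses track $j^*$. The remaining wires are as follows.

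- Seeds and table shares are functions of $U''$.
- For $i\ge i_1$, $a_{l,i}=(\bar x-\alpha_{i+1}-\dots-\alpha_n)_l$.
- For $i<i_2$, $b_{l,i}$ is $y_l$ plus a function of $U''$.
- For $i\ge i_2$, $b_{l,i}=(\bar y-\beta_{i+1}-\dots-\beta_{2n})_l$.
- Prefixes, and readout entries with $j\ne j^*$, are functions of $U''$. So are the entries with $j=j^*$, because the totals are $\bar y$ and $\bar x$. Hence so are the partial sums.

None of these formulas uses the program. □

We can now state the example on which both lower bounds rest.

**Theorem 7.** *For every $r\ge2$ there are a finite abelian group $\Gamma$, an integer $W$, and laws $P_0,P_1$ on $\Gamma^W$, each factorizing over a 2-structure, with the following properties.*

*(a) For $|S|\le r$ and $\kappa$ uniform on $\Gamma^S$, the law of $(w_S^1+\kappa,\dots,w_S^r+\kappa)$ is the same whether the $w^i$ are i.i.d. from $P_0$ or from $P_1$.*

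*(b) Every $(r-1)$-structure $\Pi$ satisfies $\Delta_\Pi(P_0)+\Delta_\Pi(P_1)\ge2$.*

*Proof.* Take $L\ge4/\gamma$ large, and $M$ from Lemma 5. For $\sigma\in\{\mu,\nu\}$, let

$$E_\sigma=\{x:\sigma^L(x)\ge e^{-L(\mathcal H(\sigma)+\gamma/8)}\}.$$

Let $M_\sigma$ be the average of two doubly stochastic matrices. The first moves to a uniform point of $\Sigma^L$. The second moves points of $E_\sigma$ to a uniform point of $E_\sigma$ and fixes all other points. Let $J$ be a common denominator of $M,M_\mu,M_\nu$, and let $\Phi$ realize $M$.

For $P_0$, use the program $\Phi$, with $x\sim\mu^L$ independent of uniform seeds. For $P_1$, use the program $(\Phi_\omega^{-1})_\omega$, with $y\sim\mu^L$ independent of uniform seeds. Then $P_\theta$ factorizes over $\Pi_\theta$. The types are $(\mu,\nu)$ and $(\nu,\mu)$, and

$$\mathcal H(P_0)=\mathcal H(P_1)=H_0+L\mathcal H(\mu).\tag{4}$$

For (a), use (3). The uniform vector $\kappa$ absorbs $c$. Its law is also unchanged if we add $(\Lambda'\kappa',\Lambda''\kappa'')$, with $\kappa',\kappa''$ independent and uniform on $\Sigma^L$. After this addition, each relevant coordinate of $x$ and $y$ enters through its $r$ samples plus its own uniform translation. These coordinates are independent, so Proposition 3 gives (a).

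For (b), we introduce a comparison law $R_\sigma$ of type $(\sigma,\sigma)$. Use a program that realizes $M_\sigma$. Draw $x,y$ independently from $\sigma^L$, and then draw $\omega$ uniformly among the $JM_\sigma(x,y)$ values that map $x$ to $y$.

We have $M_\sigma\ge1/(2|E_\sigma|)$ on $E_\sigma\times E_\sigma$, a set of probability $1-o(1)$. Everywhere, $M_\sigma\ge|\Sigma|^{-L}/2$. Since $|E_\sigma|\le e^{L(\mathcal H(\sigma)+\gamma/8)}$, eq. (2) gives, for large $L$,

$$\mathcal H(R_\sigma)=H_0+2L\mathcal H(\sigma)+\mathbb E\log M_\sigma(x,y)\ge H_0+L(\mathcal H(\sigma)-\gamma/4).$$

Under a law of type $(\sigma,\sigma')$, the two parts of (3) are independent. Thus $\mathcal H(w_S)$ is a function of $\sigma$ plus a function of $\sigma'$. The same then holds for $F_\Pi$, which involves only sets of at most $r$ wires. Using (1),

$$\begin{aligned}F_\Pi(P_0)+F_\Pi(P_1)&=F_\Pi(R_\mu)+F_\Pi(R_\nu)\\&\ge\mathcal H(R_\mu)+\mathcal H(R_\nu)\\&\ge2H_0+2L\mathcal H(\mu)+L\gamma/2.\end{aligned}$$

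Subtracting (4) proves (b). □

### 3.2. Discrete Variables

We now mask the wires, so that the data expose only the views covered by Theorem 7(a). Let $\mathcal S$ be a finite set and $Q$ an integer. Draw *keys* $\kappa_v(s,u)\in\Gamma$ independently and uniformly, for each wire $v$, $s\in\mathcal S$ and $u\in[Q]$. The keys are drawn once and are shared by all samples.

A *masked sample* from $P_\theta$ consists of a uniform context $s\in\mathcal S$, uniform tags $u_v\in[Q]$, and the values

$$\widetilde w_v=w_v+\kappa_v(s,u_v).$$

The context, the tags and $w\sim P_\theta$ are independent.

**Lemma 8.** *For every $k$ and $\zeta>0$ there is $r>k$ with the following property. If $Q\ge m^\zeta$ and $N\le\min(m^k,m^{-\zeta}|\mathcal S|Q)$, then the laws of $N$ masked samples from $P_0$ and from $P_1$, averaged over the keys, are at total variation distance $o(1)$ as $m\to\infty$.*

*Proof.* Take integers $D>k/\zeta$, $t>2k/\zeta$ and $r>\max(k,tD^2)$. Say that two samples *collide* at $v$ if they have the same $(s,u_v)$. Join two samples by an edge if they collide at some wire.

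A component with more than $D$ samples contains a tree on $D+1$ samples, with edges labelled by wires. Removing leaves one at a time shows that a given labelled tree occurs with probability $(|\mathcal S|Q)^{-D}$. So such a component exists with probability

$$O\big(N^{D+1}(|\mathcal S|Q)^{-D}\big)=O(m^{k-\zeta D})=o(1).$$

Some pair of samples collides at $t$ wires with probability at most $N^2W^tQ^{-t}=o(1)$.

Contexts and tags have the same law under both hypotheses. Condition on values of them for which neither event occurs. Different components use different keys and are independent. Each component has at most $r$ samples, and its collisions involve a set $S$ of at most $r$ wires.

Outside $S$, the masked values of the component are uniform and independent of everything else. On $S$, adding one more uniform translation per wire to its keys does not change their law. Theorem 7(a) then shows that the law of the component does not depend on $\theta$. □

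This gives our first main result.

**Theorem 9.** *For every $k\ge2$ and $\eta\in(0,1)$ there is $V$ such that the following holds for all large $m$. For every learner that uses $N\le m^{k-\eta}$ samples, some $P\in\mathcal D(V,k,m)$ satisfies*

$$\mathbb P\big[\mathcal R_{\widehat\Pi}(P)\ge1/V\big]\ge1/3.$$

*Proof.* Let $\zeta=\eta/(k+2)$, take $r$ from Lemma 8, and set $Q=\lceil m^\zeta\rceil$ and $V=W+k$. Choose a prime $q$ between $m/(2Q|\Gamma|)$ and $m/(Q|\Gamma|)$. Let $\mathcal S$ be the polynomials of degree less than $k$ over $\mathbb F_q$.

The nodes are the $W$ wires and $k$ further *anchors*. Assign them distinct points $t_v\in\mathbb F_q$. An anchor has the value $X_v=s(t_v)$, and a wire has the value $X_v=(s(t_v),u_v,\widetilde w_v)$. Each node has at most $m$ values.

Fix the keys. The anchors are independent, and any $k$ nodes determine $s$. Give each wire its parents in $\Pi_\theta$, together with enough anchors to make $k$ parents. These determine $s$ and the unmasked values of the wire parents. Hence the law $P$ of $X$ belongs to $\mathcal D(V,k,m)$.

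Let $\Pi$ be any $k$-structure, and let $A$ be its first $k$ nodes in a topological order. Form $\Pi'$ by adding all forward edges within $A$ and then deleting the anchors. It is a $k$-structure on the wires, and it depends only on $\Pi$. The variables $X_A$ determine $s$. Given $s$, the value of a wire node is in bijection with $(u_v,w_v)$. Therefore

$$\begin{aligned}F_\Pi(P)&\ge\mathcal H(s)+\mathcal H(X_A\mid s)+\sum_{v\notin A}\mathcal H(X_v\mid X_{\pi_v},s)\\&=\mathcal H(s)+W\log Q+F_{\Pi'}(P_\theta).\end{aligned}$$

Also $\mathcal H(P)=\mathcal H(s)+W\log Q+\mathcal H(P_\theta)$. Thus $\Delta_\Pi(P)\ge\Delta_{\Pi'}(P_\theta)$.

From the learner's output, guess $\theta=0$ if $\Delta_{\widehat\Pi'}(P_0)<1$, and guess $\theta=1$ otherwise. By Theorem 7(b), a wrong guess implies regret at least $1/V$. Since $|\mathcal S|\ge cm^{k-k\zeta}$ for a constant $c>0$, Lemma 8 applies. So for uniform $\theta$ and random keys, the guess is wrong with probability $1/2-o(1)$. Some fixed $\theta$ and keys are at least as bad. □

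### 3.3. Continuous Variables

The previous distribution is too concentrated to be smoothed into a Lipschitz density at small cost. We therefore keep the context on separate nodes.

**Theorem 10.** *For every $k\ge3$ and $\eta>0$ there are $V$ and $B$ such that the following holds for all large $N$. For every learner, some $p\in\mathcal C(V,k,8,B)$ satisfies*

$$\mathbb P\big[\mathcal R_{\widehat\Pi}(p)\ge N^{-1/k-\eta}\big]\ge1/3.$$

*Proof.* Choose $\zeta\in(0,1)$ with $1/(k-\zeta)<1/k+\eta$, and take $r$ from Lemma 8. Set

$$m=\lceil N^{1/(k-\zeta)}\rceil,\qquad\mathcal S=[m]^{k-2},\qquad Q=m,\qquad V=W+k-2.$$

*A discrete law.* The nodes are the wires and the context nodes $C=\{1,\dots,k-2\}$. Node $i\in C$ has the value $(s_i,t_i)$, where the $t_i\in\Gamma^W$ are independent and uniform. Wire $v$ has the value $(u_v,\widetilde w_v+\sum_it_{i,v})$.

For fixed keys, call this law $P$. Its atoms have mass at most $m^{-V}$. Any set of nodes that omits a context node is jointly uniform. The law factorizes when each wire has as parents $C$ and its parents in $\Pi_\theta$.

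*The density.* Divide $[0,1/2]$ into equal intervals, one for each value of node 1. For every other node, divide $[0,1]$ in the same way. Replace each value by an independent draw from the symmetric triangular density on its interval. The resulting density $\widetilde p$ is continuous, is $O(m)$-Lipschitz, and vanishes for $x_1\ge1/2$. Let

$$p(x)=\lambda\widetilde p(x)+8(1-\lambda)(x_1-1/2)_+,\qquad\lambda=c/m.$$

For a small constant $c\le1/2$, this is an 8-Lipschitz density. It factorizes over the preceding structure once node 1 is made a parent of the other context nodes. Its conditional densities are at most $B=2|\Gamma|$. Hence $p\in\mathcal C(V,k,8,B)$.

*The regret.* Take a $k$-structure $\Pi$ and a topological order. Form $\Pi^+$ by making each context node a parent of all later nodes. Let $v^*$ be the last context node, and let $A$ be the set of its wire parents.

Define a $k$-structure $\Pi'$ on the wires as follows. Wires in $A$ have the earlier wires of $A$ as parents. Other wires before $v^*$ have no parents. Wires after $v^*$ keep their wire parents. Since the nodes before $v^*$ are independent under $P$,

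$$\begin{aligned}F_{\Pi^+}(P)&=\mathcal H(X_C,X_A)+\sum_{v<v^*,\ v\notin C\cup A}\mathcal H(X_v)+\sum_{v>v^*}\mathcal H(X_v\mid X_{\pi_v},X_C)\\&\ge\mathcal H(X_C)+W\log m+F_{\Pi'}(P_\theta).\end{aligned}$$

Thus $\Delta_{\Pi^+}(P)\ge\Delta_{\Pi'}(P_\theta)$.

Now compare the terms of (1) for $\Pi^+$ under $p$ and under $P$. For $v<v^*$, the term under $P$ is zero. For $v\ge v^*$, the indicator of $x_1<1/2$ is a function of $X_v$ or of its parents, so conditioning on it cannot increase the term under $p$. The event $x_1<1/2$ has probability $\lambda$. Given this event, the term equals the one under $P$, because the positions within the intervals are independent noise. Therefore

$$\Delta_\Pi(p)\ge\Delta_{\Pi^+}(p)\ge\lambda\,\Delta_{\Pi^+}(P)\ge\lambda\,\Delta_{\Pi'}(P_\theta).$$

*The test.* Samples with $x_1\ge1/2$ carry no information on $\theta$ or the keys. The others can be generated from masked samples. Their number is binomial, and with probability $1-o(1)$ it is at most $N/m\le m^{-\zeta}|\mathcal S|Q$.

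By Lemma 8, the guess used in Theorem 9 is wrong with probability $1/2-o(1)$. A wrong guess implies regret at least $\lambda/V$, which exceeds $N^{-1/k-\eta}$ for large $N$. □

## 4. Upper bounds

Sampling from a conditional table needs only a supply of observations for each value of the parents, and there are $m^k$ such values. This section turns that observation into a learner. Resampling has been used to test a single conditional independence, for example by (Sen et al., 2017). Here we resample the whole network.

### 4.1. Discrete Variables

For a distribution $P$ on $[m]^V$, let $P_\Pi(x)=\prod_vP(x_v\mid x_{\pi_v})$. Conditionals at parent values of probability zero may be chosen arbitrarily. Our procedure has parameters $a\in(0,1)$ and $n$, and it uses $V+2$ batches of $N_0$ samples.

1. Call a value $s$ of a set $S$ of at most $k$ variables *frequent* if its frequency in the first batch is at least $2am^{-|S|}$. For a $k$-structure $\Pi$, *censoring* replaces $x$ by a symbol $\bot$ unless every $x_{\pi_v}$ is frequent.

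2. Assign one batch to each node $v$. Sort its values of $X_v$ into stacks according to $X_{\pi_v}$.

3. To make a *synthetic draw*, visit the nodes in topological order. If the current parent value is not frequent, return $\bot$. Otherwise take the next unused entry of its stack. Make $n$ draws, and discard $\Pi$ if a required stack is empty.

4. Take $n$ real draws from the last batch and censor them.

The same batches are used for all structures. Marginals of censored laws keep the symbol $\bot$.

**Lemma 11.** *Let $N_0\ge8n+C_ka^{-1}m^k\log(2mV/\delta)$, for a large constant $C_k$. With probability at least $1-\delta/4$, the first batch is such that the following hold, conditionally on it, for each $k$-structure $\Pi$.*

*(a) Until $\Pi$ is discarded, the synthetic draws coincide with an i.i.d. sequence from the censored $P_\Pi$ that is independent of the real draws.*

*(b) If $P_\Pi(s)\le P(s)+am^{-|S|}$ for all values $s$ of all sets $S$ of size at most $k$, then $\Pi$ is discarded with probability at most $\delta/4$.*

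*(c) If marginals of the censored $P$ and $P_\Pi$ are within total variation $t$, then the uncensored marginals are within $2t+8Va$.*

*Proof.* By Chernoff bounds and a union bound, with probability at least $1-\delta/4$ every frequent value has $P(s)\ge am^{-|S|}$, and every other value has $P(s)\le4am^{-|S|}$. Fix such a batch.

For (a), condition on the parent values in each node's batch, and extend every stack indefinitely with fresh draws. All entries are then independent and have the correct conditional laws. No entry is used twice.

For (b), the stack of a frequent value $s$ has binomial length with mean $N_0P(s)$. The demand on its extension is binomial with mean at most $2nP(s)\le N_0P(s)/4$. These lie on opposite sides of $N_0P(s)/2$, except with probability $2e^{-N_0P(s)/12}$. Take a union bound over at most $Vm^k$ stacks.

For (c), censoring changes $P$ by at most $4Va$ in total variation. Comparing the masses of $\bot$, it changes $P_\Pi$ by at most $4Va+t$. Apply the triangle inequality. □

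The next result matches the exponent of Theorem 9.

**Theorem 12.** *Let $k\ge2$, $m\ge2$ and $\varepsilon,\delta\in(0,1)$. There is a learner that, for every $P\in\mathcal D(V,k,m)$, has regret at most $\varepsilon$ with probability at least $1-\delta$, provided that*

$$N\ge C\,\frac{V^2m^k}{\varepsilon^2}\log^3\frac{2mV}{\varepsilon\delta}.$$

*The constant $C$ depends only on $k$.*

*Proof.* We use the closeness test of (Chan et al., 2014). From $O(d^{2/3}t^{-4/3}+d^{1/2}t^{-2})$ samples of each of two distributions on $d$ points, it distinguishes equality from total variation at least $t$ with probability $2/3$. For $d=m^{k+1}+1$ and $k\ge2$, this is $O(m^k/t^2)$ samples.

Let $\ell=\log(2mV/(\varepsilon\delta))$, let $t=c\varepsilon/\ell$ for a small constant $c$, and let $a=t/V$. For every $k$-structure and every set of $k+1$ variables, test the real marginal against the synthetic one. Return any structure that is not discarded and passes all of its tests. If there is none, return an arbitrary structure.

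There are at most $V^{kV+k+1}$ tests. With majority votes and $n=O(Vm^k\ell/t^2)$, all of them are correct on the i.i.d. sequences of Lemma 11(a), except with probability $\delta/2$.

A true structure has $P_\Pi=P$. It therefore passes its tests, and it survives by Lemma 11(b). For any returned structure, Lemma 11(c) puts the marginals of $P$ and $P_\Pi$ within $10t$. Proposition 2 then bounds the regret by $\varepsilon$. The total failure probability is at most $\delta$, and $(V+2)N_0$ has the stated order. □

### 4.2. Continuous Variables

Binning destroys exact factorization. For our class the error is small at every point, so a test in $\ell_2$ tolerates it.

**Theorem 13.** *Let $k\ge3$, $m\ge2$ and $\delta\in(0,1)$. From $N\ge Cm^{k+1}\log(m/\delta)$ samples of any $p\in\mathcal C(V,k,K,B)$, a learner attains regret at most $C(\log m)/m$ with probability at least $1-\delta$. Here $C$ depends only on $V,k,K,B$. For fixed $\delta$, the resulting rate is*

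$$O\Big(\big(\tfrac{\log N}{N}\big)^{1/(k+1)}\log N\Big).$$

*Proof.* The regret is bounded over the class, so we may assume that $m$ is large. Divide each axis into $m$ equal bins, and let $P$ be the binned law.

Let $g$ be a marginal of $p$ on at most $k+1$ variables, and let $\bar g$ be its cellwise average. Since $g$ is $K$-Lipschitz,

$$0\le\mathcal H(\bar g)-\mathcal H(g)\le\int\frac{(g-\bar g)^2}{\bar g}\le\frac{K(k+1)}m\int\frac{|g-\bar g|}{\bar g}\le\frac{2K(k+1)}m,$$

where the integrals are over $\bar g>0$. Hence the regrets under $p$ and $P$ differ by $O(1/m)$.

Let $\Pi^*$ be a true structure, in topological order, with conditional densities $c_v\le B$. Let $p_v$ be the density of the first $v$ variables. It is $K$-Lipschitz and equals $p_{v-1}c_v$ almost everywhere. For almost every $x'$ in the cell of $x$,

$$|p_v(x)-p_{v-1}(x)c_v(x')|\le|p_v(x)-p_v(x')|+B|p_{v-1}(x')-p_{v-1}(x)|\le\frac{(1+B)KV}m.$$

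The binned conditional density $\bar c_v$ is a weighted average of $c_v(x')$ over the cell. For parent bins of probability zero we use uniform weights. So $\bar c_v\le B$, and the same inequality holds with $\bar c_v$ in place of $c_v(x')$. Telescoping over $v$ gives a constant $C_1\ge1$ with

$$|P(x)-P_{\Pi^*}(x)|\le C_1m^{-V-1}\qquad\text{for all }x\in[m]^V.\tag{5}$$

Set $a=C_1/m$, $d=m^{k+1}$ and $\tau=C_1/(m\sqrt d)$. By (5), Lemma 11(b) applies to $\Pi^*$.

For a structure and a set of $k+1$ variables, let $q_i$ and $q'_i$ be the real and synthetic masses of the $d$ outcomes other than $\bot$. Put $\xi=\|q-q'\|_2$. For $\Pi^*$, eq. (5) gives $\xi\le\tau$.

Use independent Poisson numbers of real and synthetic draws, each with mean $n_0=C_2d$. Let $Y_i,Y'_i$ be the counts. As in (Chan et al., 2014), the statistic

$$Z=n_0^{-2}\sum_i\big((Y_i-Y'_i)^2-Y_i-Y'_i\big)$$

has mean $\xi^2$ and variance

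$$\sum_i\Big(\frac{4(q_i+q'_i)(q_i-q'_i)^2}{n_0}+\frac{2(q_i+q'_i)^2}{n_0^2}\Big)=O\Big(\frac{\xi^2}{n_0d}+\frac{\xi^3}{n_0}+\frac1{n_0^2d}+\frac{\xi^2}{n_0^2}\Big).$$

Here we used $q_i+q'_i\le2B^V/d+|q_i-q'_i|$. Since $k\ge3$ gives $d\ge m^4$, each of the four terms is at most $\max(\xi,\tau)^4/C_2$.

For large $C_2$, Chebyshev's inequality shows that comparing $Z$ with $2\tau^2$ distinguishes $\xi\le\tau$ from $\xi\ge2\tau$ with probability $2/3$. This remains true if a Poisson number above $2n_0$ counts as an error.

Use this test, with majority votes, in the learner of Theorem 12. Then $n=O(d\log(2/\delta))$ and $N_0=O(d\log(m/\delta))$ suffice. With probability at least $1-\delta$, the structure $\Pi^*$ is accepted, and every accepted structure has censored marginals within total variation $2\tau\sqrt d=2C_1/m$ of the real ones. Lemma 11(c) and Proposition 2 complete the proof. □

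## 5. Discussion

**Misspecified models.** For arbitrary distributions on $[m]^V$, entropy estimation finds a good structure from $O(m^{k+1})$ samples, at fixed accuracy and $V$. A standard moment matching argument shows that this exponent cannot be lowered. The saving in Theorem 12 is therefore due to well-specification.

**Proposition 14.** *Let $k\ge2$, $\eta>0$ and $V=k+2$. There is $\varepsilon>0$ such that, for large $m$, every learner using $N\le m^{k+1-\eta}$ samples has regret at least $\varepsilon$ with probability at least $1/3$ on some distribution on $[m]^V$.*

*Proof.* Use Proposition 3 with $r\ge\max(2,(k+1)/\eta)$, and let $Q=\lfloor m/|\Sigma|^{k+1}\rfloor$. Draw $\theta\in[V]$ and keys $\kappa_i:[Q]^{k+1}\to\Sigma$ uniformly, once for all samples.

Node $v$ holds an independent uniform $u_v\in[Q]$ and shares $b_{v,i}\in\Sigma$ for $i\ne v$. For each $i$, the shares are uniform subject to

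$$\sum_{v\ne i}b_{v,i}=\xi_i+\kappa_i(u_{-i}).$$

The $\xi_i$ are independent, with law $\mu$ for $i=\theta$ and law $\nu$ otherwise.

Sets of at most $k$ nodes are uniform. The entropy of the set $[V]\setminus\{i\}$ falls short of uniform by $\log|\Sigma|-\mathcal H(\xi_i)$. A $k$-structure can use any two of these sets as a node with its parents, but no more than two. Its regret is thus at least $\gamma/V$ unless it uses $[V]\setminus\{\theta\}$.

The probability that $r+1$ samples share some $u_{-i}$ is at most $VN^{r+1}Q^{-(k+1)r}=o(1)$. Outside this event, Proposition 3 makes the data independent of $\theta$. So the learner misses $\theta$ with probability at least $1-2/V-o(1)\ge1/3$. □

**Implications.** For $k\ge5$, Theorem 10 contradicts the rate stated in Theorem 14 of (Honorio & Jaakkola, 2013). The cause lies in their passage to several dimensions. Their one-dimensional proofs use the same quantity for the volume and the diameter of a bin, and these differ in higher dimension. For $k=3$, Theorem 13 recovers their exponent $1/4$ on the class $\mathcal C$, with a different learner.

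Theorem 9 also separates structure learning from conditional independence testing. For $k\ge5$, two variables can be tested for independence given $k$ others, at constant total variation, with $O(m^{(6k+4)/7})$ samples (Canonne et al., 2018). This exponent is smaller than $k$. The equality of rates found by (Gao et al., 2025) for faithful poly-forests therefore has no analogue for general networks and tests of this order.

**Algorithmic complexity.** Our learners examine every $k$-structure. For fixed $V$ and $k$, their running time is polynomial in $N$. We make no claim of efficiency in $V$.

**Tighter bounds.** Our lower bounds use a number of variables that grows as $\eta\to0$, and they use deterministic relations between wires. They do not determine the exponent for a prescribed small $V$, or under faithfulness. For continuous variables, the best exponent that holds for all $V$, $K$ and $B$ lies between $1/(k+1)$ and $1/k$.

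**Concluding remarks.** The exact continuous exponent remains open. So does the question of whether Theorem 13 holds without the bound on conditional densities. It would also be useful to reach $m^k$ samples with a local search over graphs in place of enumeration.
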